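# EigenWater: Quantization Below the Kronecker Mismatch Factor, at Every Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Must a fast quantizer pay for the whole mismatch between a Hessian and its best Kronecker approximation? Birnick and Saab showed that, for Gaussian weights at high rate, WaterKron exceeds the optimal distortion by the factor $\frac{2\pi e}{12}\Phi$, where $\Phi$ measures this mismatch. We replace $\Phi$ by a factor $\Psi$ that is never larger, and that can equal 1 while $\Phi$ is arbitrarily large for every choice of Kronecker factors. Our algorithm, *EigenWater*, needs one more pass over the calibration data, a Hessian summary of quadratic size, and cubic time up to logarithmic factors. Its guarantee holds at every rate and for every weight matrix, and lattice rounding brings the constant $\frac{2\pi e}{12}$ arbitrarily close to 1. We also show that, in the worst case, the remaining penalty can only be reduced with cubically many bits about the Hessian.

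## 1 Introduction

*Post-training quantization* stores a trained weight matrix $W\in\mathbb R^{m\times n}$ as a matrix $V$ that has a short description. To second order, the damage to the network is a quadratic form in $V-W$. Its Hessian $H$ is $N\times N$ with $N=mn$, which is too large to store or factor. Algorithms in the GPTQ family (Frantar et al., 2023) therefore work from a summary of $H$. Two developments matter here:

1. **Kronecker-factored rounding.** GPTQ extends to Hessians $A\otimes B$ (see, e.g., Tseng et al., 2025), and the extension runs in cubic time (Birnick and Saab, 2026b; Chen et al., 2026).

2. **Rate-distortion analysis.** With waterfilling scales and entropy coding, GPTQ is within $0.255$ bits of optimal at high rate (Lifar et al., 2026; Ordentlich and Polyanskiy, 2026). Birnick and Saab (2026a, Theorem 4.1) analyze the two-sided version, WaterKron, under the *full* Hessian. For iid $\mathcal N(0,\sigma^2)$ weights, as first the rate $R$ and then $N$ tend to infinity, its distortion is

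$$D_H=\frac{2\pi e}{12}\,\Phi(H,A\otimes B)\,\sigma^2|H|^{1/N}2^{-2R}(1+o(1)),\tag{1}$$

where

$$\Phi(H,A\otimes B)=\frac{\operatorname{tr}(H(A\otimes B)^{-1})/N}{|H|^{1/N}\,|A\otimes B|^{-1/N}}\ \ge 1.$$

Their FlipFlop Hessian minimizes $\Phi$, so no better choice of $A,B$ can improve (1). To our knowledge, (1) is the best full-Hessian guarantee for a cubic-time method with a summary of quadratic size. We improve it as follows.

1. **A smaller mismatch factor, at every rate.** Let $W$ be any matrix with $\|W\|_F^2\le N\sigma^2$, let $D>0$, and put $H_\lambda=H+\lambda I$ with $\lambda=D/\sigma^2$. EigenWater attains $D_H\le D$ at a rate $R$ that satisfies
$$D\le 2^{2\delta_\Lambda+O(\varepsilon)}\,\Psi(H_\lambda,F)\,\sigma^2|H_\lambda|^{1/N}2^{-2R}\tag{2}$$
(Theorem 6.1). Here $\delta_\Lambda\approx0.255$ for scalar rounding, and $\delta_\Lambda\to0$ for good lattices. The running time is $(m+n)^3\operatorname{poly}(\ln\kappa/\varepsilon)$, where $\kappa$ is a condition number, and we require $n\ge\operatorname{poly}(\ln\kappa/\varepsilon)$.

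2. **Comparison with $\Phi$.** The factor $\Psi$ depends on a basis $F$. For the eigenbasis of any $A\otimes B$, including the FlipFlop Hessian, we have $\Psi\le\Phi$, and the ratio is unbounded. A suitable basis also makes $\Psi$ arbitrarily close to 1 for every sum of two positive definite Kronecker products (Section 4).

3. **A matching worst-case lower bound.** No encoder that has $o(mn^2)$ bits of information about $H$, or $o(mn)$ calibration samples, can guarantee $\Psi^{1-c}$ in place of $\Psi$ for a fixed $c>0$ (Theorem 7.1).

Our summary of $H$ is the eigenvalue correction that George et al. (2018) introduced for optimization. We optionally combine it with groups of rows, as in GuidedQuant (Kim et al., 2025). The Cholesky factor of such a summary has no Kronecker structure, so the fast algorithms above do not apply to it. Our main technical contribution is a way to round against it in nearly cubic time, without giving the decoder the basis or the corrected eigenvalues.

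We borrow random rotations from Chee et al. (2023) and blockwise feedback with lattices from Tseng et al. (2024). Distortion weights known only to the encoder go back to Martinian et al. (2008). Harbuzova et al. (2026) treat general quadratic forms at all rates, but their codebooks are nonconstructive and their encoder uses all of $H$.

Section 2 fixes the setting. Section 3 extends (1) to finite rates, and Section 4 introduces $\Psi$. Section 5 develops error propagation for a single row, which Section 6 assembles into the full algorithm. Section 7 proves the lower bound.

## 2 Setting and Background

*Notation.* We write $|M|=\det M$ and $\log=\log_2$. Vectorization is by columns, so $\operatorname{vec}(qu^T)=u\otimes q$. The symbol $\operatorname{avg}$ denotes an average over all free indices. Constants in $O(\cdot)$ are absolute.

### 2.1 Rate and Distortion

The encoder sends a prefix-free string, from which the decoder forms $V$. They may share randomness that is independent of $W$. The rate $R$ is the expected length of the string divided by $N$, and
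$$D_H=\tfrac1N\,\mathbb E\big[\operatorname{vec}(V-W)^TH\operatorname{vec}(V-W)\big].$$

**Theorem 2.1** (Gaussian lower bound; see Lifar et al., 2026). *If $W$ has iid $\mathcal N(0,\sigma^2)$ entries and $H\succ0$, then $D_H\ge\sigma^2|H|^{1/N}2^{-2R}$ for every scheme, even if both sides know $H$.*

At a finite distortion $D$ we set $\lambda=D/\sigma^2$ and use the benchmark
$$R_0(D)=\frac1{2N}\log|I+H/\lambda|=\frac12\log\frac{\sigma^2|H_\lambda|^{1/N}}{D}.$$

This exceeds the Gaussian rate-distortion function by at most half a bit. Indeed, let $\lambda_k$ be the eigenvalues of $H$ and suppose $D\le\sigma^2\operatorname{avg}\lambda_k$. Reverse waterfilling assigns rates $R_k\ge0$ and distortions $D_k=\sigma^2\lambda_k2^{-2R_k}$ with $\operatorname{avg}D_k=D$. By concavity,
$$R_0(D)-\operatorname{avg}R_k=\operatorname{avg}\tfrac12\log(2^{-2R_k}+D_k/D)\le\tfrac12\log(1+\operatorname{avg}2^{-2R_k})\le\tfrac12 .$$
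For $H\succ0$, the gap vanishes as $D\to0$.

### 2.2 Alphabet and Entropy Coding

Fix a lattice $\Lambda\subset\mathbb R^d$ such that the uniform distribution on its Voronoi cell $\mathcal V$ has covariance $I_d$. Put
$$\delta_\Lambda=\tfrac12\log(2\pi e)-\tfrac1d\log\operatorname{vol}\mathcal V .$$
Scalar rounding is the case $\Lambda=\sqrt{12}\,\mathbb Z$, with $\delta_\Lambda=\frac12\log\frac{2\pi e}{12}$. There are such lattices with $\delta_\Lambda\to0$ as $d\to\infty$ (Zamir and Feder, 1996).

To *round $y\in\mathbb R^d$ at scale $\beta$*, draw a fresh shared dither $\xi\sim\mathrm{Unif}(\mathcal V)$. Let $z$ be the lattice point nearest to $y/\beta+\xi$, and output $v=\beta(z-\xi)$. Longer vectors are rounded in pieces of length $d$. The next lemma is a form of the classical analysis of dithered quantization (Zamir and Feder, 1992).

**Lemma 2.2.** *Suppose $N$ coordinates are rounded at scales $\beta_1,\dots,\beta_N$, which are fixed before the dithers are drawn and are known to the decoder. Each input may depend on earlier dithers.*

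*(a) The normalized errors $(v-y)/\beta$ are iid uniform on $\mathcal V$. They are independent of everything fixed before the dithers.*

*(b) If the outputs have expected total squared norm at most $N\rho$, with $\rho$ a known constant, then they can be encoded at rate at most*
$$\delta_\Lambda+\tfrac12\log\rho-\operatorname{avg}\mathbb E\log\beta_k+1/N .$$

*Proof.* Given the past, $y/\beta+\xi$ is uniform modulo $\Lambda$. Since $\mathcal V$ is symmetric, (a) follows.

For (b), let $\varphi$ be the density of $\mathcal N(0,\rho I_d)$. Give the lattice point $z$ the probability $\beta^d\operatorname{vol}(\mathcal V)\varphi(\beta(z-\xi))/Z(\xi)$, where $Z(\xi)$ normalizes. The translates of $\mathcal V$ tile $\mathbb R^d$, so $\mathbb EZ(\xi)=1$ and $\mathbb E\log Z(\xi)\le0$. The expected negative log-probability of one piece is therefore at most
$$-d\,\mathbb E\log\beta-\log\operatorname{vol}\mathcal V+\frac d2\log(2\pi\rho)+\frac{\log e}{2\rho}\,\mathbb E\|v\|^2 .$$
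Sum over the pieces and use a Shannon code for the product distribution, which adds at most one bit. $\square$

### 2.3 GPTQ with a Target Covariance

Let $\Sigma=L\operatorname{diag}(\beta_i^2)L^T$ with $L$ unit lower triangular. GPTQ processes the rows of a matrix $Y$ in order. It rounds row $i$ at scale $\beta_i$, obtaining an error row $\Delta_i$, and updates $Y\leftarrow Y+L_{:,i}\Delta_i$. At the end, $Y$ consists of the rounded rows and has changed by $L\Delta$.

By Lemma 2.2(a), the columns of $L\Delta$ are centered and uncorrelated, and each has covariance $\Sigma$ (compare Guo, 2026). Using the same $L$ with smaller scales gives a covariance $\preceq\Sigma$. Apart from the dither, WaterKron is the case $d=1$, $Y=\operatorname{vec}(W)$, $\Sigma=t(A\otimes B)^{-1}$.

## 3 Kronecker Mismatch at Finite Rate

We first remove the limits and the Gaussian assumption from (1). This shows which matrix has to be approximated at finite rate.

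**Theorem 3.1.** *Let $\mathbb E\|W\|_F^2\le N\sigma^2$, let $H\succeq0$ be nonzero, and let $A,B\succ0$ and $D>0$. Run dithered WaterKron with $t$ chosen so that $D_H=D$. Not counting its $m+n$ scales, it achieves*
$$R\le R_0(D)+\tfrac12\log\Phi(H_\lambda,A\otimes B)+\tfrac12\log\tfrac{2\pi e}{12}+1/N,\qquad\lambda=D/\sigma^2 .$$

*Proof.* Given $W$, the error is centered with covariance $\Sigma=t(A\otimes B)^{-1}$. Hence $\lambda\sigma^2=D=\operatorname{tr}(H\Sigma)/N$, and
$$\frac1N\mathbb E\|V\|_F^2\le\sigma^2+\frac{\operatorname{tr}\Sigma}N=\frac{\operatorname{tr}(H_\lambda\Sigma)}{N\lambda}=:\rho .$$
Moreover, $\prod\beta_k^2=|\Sigma|$ and $\rho/|\Sigma|^{1/N}=2^{2R_0(D)}\Phi(H_\lambda,A\otimes B)$. Now apply Lemma 2.2(b). $\square$

So the relevant matrix is $H_\lambda$. It is usually not a Kronecker product, even when $H$ is one.

## 4 Basis Mismatch Factor

A *product basis* $F$ is given by an invertible $Q\in\mathbb R^{m\times m}$ with unit columns $q_i$, together with orthogonal matrices $U_1,\dots,U_m\in\mathbb R^{n\times n}$ with columns $u_{ij}$. Its vectors are $f_{ij}=u_{ij}\otimes q_i$. The main case is that all *input bases* $U_i$ are equal. For $M\succ0$, define
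$$\Psi(M,F)=\frac{\big(\prod_{i,j}f_{ij}^TMf_{ij}\big)^{1/N}}{|Q^TQ|^{1/m}\,|M|^{1/N}} .$$
Hadamard's inequality gives $\Psi\ge1$, with equality exactly when the $f_{ij}$ are $M$-orthogonal.

Our summary of $H$ consists of $F$ and the numbers $h_{ij}=f_{ij}^THf_{ij}$. For a Fisher matrix $H=\mathbb E[xx^T\otimes gg^T]$, with inputs $x$ and output gradients $g$, these are
$$h_{ij}=\mathbb E\big[(u_{ij}^Tx)^2(q_i^Tg)^2\big].$$
With one input basis, the summary has $O(m^2+n^2)$ entries. Computing the $h_{ij}$ takes one pass with $O(m^2+n^2)$ operations per sample, like one FlipFlop iteration.

**Proposition 4.1.** *Let $A,B\succ0$ have eigenvalues $a_j,b_i$. Let $F$ be the product basis formed by their orthonormal eigenvectors, and put $r_{ij}=f_{ij}^TMf_{ij}/(a_jb_i)$. Then, with $\mathrm{AM}$ and $\mathrm{GM}$ the arithmetic and geometric means,*
$$\Phi(M,A\otimes B)=\Psi(M,F)\cdot\frac{\mathrm{AM}(r_{ij})}{\mathrm{GM}(r_{ij})}\ \ge\ \Psi(M,F).$$

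*Proof.* We have $\operatorname{tr}(M(A\otimes B)^{-1})/N=\mathrm{AM}(r_{ij})$ and $|A\otimes B|^{1/N}=\mathrm{GM}(f_{ij}^TMf_{ij})/\mathrm{GM}(r_{ij})$. $\square$

The gain can be arbitrarily large, even against the best $A,B$.

**Proposition 4.2.** *Let $H=P_1\otimes P_2$, where $P_1,P_2$ are orthogonal projections of ranks $pn,pm$ and $0<p<1$. Then $\Psi(H_\lambda,F)=1$ in their eigenbasis $F$, while for all $A,B\succ0$,*
$$\Phi(H_\lambda,A\otimes B)\ge\tfrac12\lambda^{-p}(1+1/\lambda)^{-p^2}.$$

*Proof.* The first claim holds because $F$ diagonalizes $H_\lambda$. For the second, let $x_1,x_0$ be the mean eigenvalues of the compressions of $A^{-1}$ to the range and kernel of $P_1$. Define $y_1,y_0$ likewise from $B^{-1}$ and $P_2$. The Hadamard and AM-GM inequalities give $|A\otimes B|^{-1/N}\le(x_1y_1)^p(x_0y_0)^{1-p}$. Also,
$$\frac1N\operatorname{tr}\big((I+H/\lambda)(A\otimes B)^{-1}\big)\ge\frac{p^2x_1y_1}\lambda+(1-p)^2x_0y_0\ge\Big(\frac{px_1y_1}\lambda\Big)^p\big((1-p)x_0y_0\big)^{1-p}.$$
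Finally, use $p^p(1-p)^{1-p}\ge\frac12$ and $|I+H/\lambda|^{1/N}=(1+1/\lambda)^{p^2}$. $\square$

The lower bound diverges as $\lambda\to0$. Taking $H_\lambda$ itself as the Hessian shows that the ratio of (1) to the high-rate limit of (2) is unbounded. There is also a gap at fixed rate. If $\lambda$ is chosen so that $R_0(D)=2$, then the bound of Theorem 3.1 is at least $2/p-1$ bits, whereas (2) gives $2+\delta_\Lambda+O(\varepsilon)$ bits.

A few input bases suffice for Hessians whose factors do not commute.

**Proposition 4.3.** *Let $M=A_1\otimes B_1+A_2\otimes B_2$ with positive definite factors. Let $\kappa_B$ be the ratio of the extreme eigenvalues of $B_1^{-1}B_2$. For each $\varepsilon>0$ there is a product basis with at most $2+\varepsilon^{-1}\ln\kappa_B$ distinct input bases and $\Psi(M,F)\le e^\varepsilon$.*

*Proof.* Choose $Q$ with unit columns such that $Q^TB_1Q=\operatorname{diag}(b_i)$ and $Q^TB_2Q=\operatorname{diag}(b_it_i)$. Then
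$$|M|\,|Q^TQ|^n=\prod_i|b_i(A_1+t_iA_2)|.$$
Round $t_i$ down to a power $t_i'$ of $e^\varepsilon$, and let $U_i$ be an eigenbasis of $A_1+t_i'A_2$. This gives
$$\prod_jf_{ij}^TMf_{ij}\le e^{\varepsilon n}|b_i(A_1+t_i'A_2)|\le e^{\varepsilon n}|b_i(A_1+t_iA_2)|.$$
Multiply over $i$. $\square$

## 5 Fast Error Propagation for One Row

In a product basis, every output direction $q_i$ has its own $n\times n$ Hessian. Factoring all of them would take quartic time, and GPTQ would then need a separate scale for every entry. We instead rotate the columns at random and split them into a few blocks. We show that one scale per block loses almost nothing, and that errors can be passed between blocks by a short iteration.

Throughout this section, $G=U\operatorname{diag}(c_j)U^T$ with $U$ orthogonal, $c_1\ge\dots\ge c_n>0$, and $c_1/c_n\le\kappa$, where $\kappa\ge3$. We set $c_j=c_1$ for $j<1$ and $c_j=c_n$ for $j>n$. We assume
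$$0<\varepsilon\le1,\qquad d\mid n,\qquad n\ge d(\ln\kappa)^3/\varepsilon^5 .\tag{3}$$
Let $\ell$ be the largest multiple of $d$ not exceeding $\varepsilon^2n/\ln\kappa$, so that $\ell\ge\varepsilon^2n/(2\ln\kappa)$. Put $\alpha=\ell/(9n)$ and $b=\lceil n/\ell\rceil$.

Let $\Omega=[\Omega_1,\dots,\Omega_b]$ be a Haar-distributed orthogonal matrix. Block $\Omega_s$ has $\ell_s$ columns, where $\ell_1\le\ell$ and $\ell_s=\ell$ for $s>1$. Let $\Pi_s$ be the projection onto the span of the blocks after $s$. Its rank is $r_s=(b-s)\ell$.

### 5.1 One Scale per Block

List the columns of $\Omega$ from last to first as $\omega_1,\dots,\omega_n$. Define the symmetric matrix $S_r$ by
$$u^TS_ru=\min\{(u-w)^TG(u-w):w\in\operatorname{span}(\omega_1,\dots,\omega_r)\}.$$
With perfect error propagation, white noise of unit variance in block $s$ costs $\tau_s^0=\operatorname{tr}(\Omega_s^TS_{r_s}\Omega_s)/\ell_s$ per coordinate.

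Ordentlich and Polyanskiy (2026) and Li (2026) study the pivots $\omega_{r+1}^TS_r\omega_{r+1}$, and Li finds their limit for fixed $\kappa$. We need a bound with only logarithmic dependence on $\kappa$.

**Lemma 5.1.** $\ \sum_s\ell_s\,\mathbb E\ln\tau_s^0\le\ln|G|+6\ln(n\kappa)+\ell\ln\kappa$.

*Proof.* Put $\bar s_r=\operatorname{tr}S_r/(n-r)$, which lies in $[c_n,c_1]$. Condition on $\omega_1,\dots,\omega_r$. Then $\omega=\omega_{r+1}$ is uniform on the unit sphere of the range of $S_r$. The pivot $\omega^TS_r\omega$ has mean $\bar s_r$, and
$$\operatorname{tr}S_{r+1}=\operatorname{tr}S_r-\frac{\omega^TS_r^2\omega}{\omega^TS_r\omega}\le\operatorname{tr}S_r-\omega^TS_r\omega .\tag{4}$$
Thus $\bar s_r$ is a supermartingale, and $\mathbb E\ln\bar s_r$ is nonincreasing in $r$.

We next show that a pivot can fluctuate only if the trace drops. Keep the conditioning, and let $r\le n-2$. Let $\pi_k$ be the nonzero eigenvalues of $S_r/\operatorname{tr}S_r$, and put $\nu=\sum\pi_k^2$. In the eigenbasis, write $\omega=\zeta/\|\zeta\|$ with $\zeta$ standard Gaussian. Put $Y_1=\sum\pi_k\zeta_k^2$ and $Y_2=\sum\pi_k^2\zeta_k^2$. By (4) and Cauchy–Schwarz,
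$$\mathbb E\ln\frac{\operatorname{tr}S_r}{\operatorname{tr}S_{r+1}}\ge\mathbb E\frac{Y_2}{Y_1}\ge\frac{(\mathbb EY_2)^2}{\mathbb E[Y_1Y_2]}=\frac{\nu^2}{\nu+2\sum\pi_k^3}\ge\frac\nu3 .\tag{5}$$

For $t>0$ the function $x\mapsto\ln(1+2tx)/x$ is convex. Jensen's inequality with weights $\pi_k$ gives
$$\mathbb Ee^{-tY_1}=\prod_k(1+2t\pi_k)^{-1/2}\le(1+2t\nu)^{-1/(2\nu)} .$$
The right side is the Laplace transform of a Gamma variable with mean 1 and shape $a=1/(2\nu)$. Since $-\ln x=\int_0^\infty(e^{-tx}-e^{-t})\,dt/t$, we obtain
$$-\mathbb E\ln Y_1\le\ln a-\Gamma'(a)/\Gamma(a)\le1/a=2\nu .$$
Therefore
$$\mathbb E\ln\frac{\bar s_r}{\omega^TS_r\omega}=\mathbb E\ln\frac{\|\zeta\|^2}{n-r}-\mathbb E\ln Y_1\le2\nu .\tag{6}$$

For $r=n-1$ the pivot equals $\bar s_r$, and the product of all $n$ pivots is $|G|$. Combining (5) and (6) and summing over $r$ gives
$$\sum_{r=0}^{n-1}\mathbb E\ln\bar s_r\le\ln|G|+6\,\mathbb E\ln\frac{\operatorname{tr}S_0}{\operatorname{tr}S_{n-1}}\le\ln|G|+6\ln(n\kappa).$$

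Given the later blocks, $\tau_s^0$ has mean $\bar s_{r_s}$, so $\mathbb E\ln\tau_s^0\le\mathbb E\ln\bar s_{r_s}$. The sequence $\mathbb E\ln\bar s_r$ is monotone and varies by at most $\ln\kappa$. Hence $\sum_s\ell_s\mathbb E\ln\bar s_{r_s}$ exceeds the last displayed sum by at most $\ell\ln\kappa$. $\square$

### 5.2 The Propagation Maps

Perfect propagation is a least-squares problem that can be ill-conditioned. We add a ridge term tuned to the position of the block, and precondition in the eigenbasis of $G$. For block $s$, put
$$\mu=\alpha^3c_{r_s-\ell},\qquad X=\Pi_s+\mu G^{-1},\qquad P=I+\mu G^{-1},\qquad J=\lceil2\alpha^{-5}\ln(2\kappa/\alpha^4)\rceil .$$
Define the linear map $M_s:\mathbb R^{\ell_s}\to\mathbb R^n$ by
$$u=\Omega_sa,\qquad y_0=0,\qquad y_{k+1}=y_k+P^{-1}(u-Xy_k),\qquad M_sa=u-\Pi_sy_J .\tag{7}$$
Given $U$ and $\Omega$, one application of $M_s$ takes $O(Jn^2)$ operations. By construction,
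$$\Omega_s^TM_s=I,\qquad\Omega_{s'}^TM_s=0\quad\text{for }s'<s.\tag{8}$$
The cost of block $s$ is now $\tau_s=\operatorname{tr}(M_s^TGM_s)/\ell_s$. To compare it with $\tau_s^0$, we use a standard fact about random subspaces.

**Lemma 5.2.** *Let $\mathcal E,\mathcal F\subseteq\mathbb R^n$ be subspaces, one fixed and the other uniformly random, with $\dim\mathcal F\ge\dim\mathcal E+\ell$. With probability at least $1-2e^{-\ell^2/(32n)}$, the projection of every $x\in\mathcal E$ onto $\mathcal F$ has norm at least $\alpha\|x\|$.*

*Proof.* By rotation invariance, let $\mathcal E$ be the range of an $n\times k$ standard Gaussian matrix, and let $\mathcal F$ be the span of the first $r\ge k+\ell$ coordinates. The top $r\times k$ block has least singular value at least $\sqrt r-\sqrt k-t$. The whole matrix has norm at most $\sqrt n+\sqrt k+t$. Each statement fails with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). For $t=\ell/(4\sqrt n)$, the first bound is at least $\ell/(4\sqrt n)$ and the second is at most $9\sqrt n/4$. $\square$

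**Lemma 5.3.** *We always have $c_n\le\tau_s\le3\kappa\alpha^{-3}c_1$. With probability at least $1-4e^{-\ell^2/(32n)}$,*
$$\tau_s\le(1+\alpha)^2\,\frac{c_{r_s-\ell}}{c_{r_s+2\ell}}\,\tau_s^0 .$$

*Proof.* Write $r=r_s$ and $\Pi=\Pi_s$. For $w$ in the range of $\Pi$, let
$$\phi(w)=(u-w)^TG(u-w)+\mu\|w\|^2 .$$
Put $y^*=X^{-1}u$ and $w^*=\Pi y^*$. Then $G(u-w^*)=\mu y^*$, so $\Pi G(u-w^*)=\mu w^*$. Hence $w^*$ minimizes $\phi$, with value $\phi^*=\mu\|y^*\|_X^2$, where $\|y\|_X^2=y^TXy$.

Suppose $\theta P\preceq X$ for some $\theta\ge0$. Since $X\preceq P$, each step of (7) multiplies $\|y_k-y^*\|_X$ by at most $1-\theta$. Using $\Pi\preceq X$, we get
$$(M_sa)^TG(M_sa)\le\phi(\Pi y_J)\le\phi^*+(c_1+\mu)\|y_J-y^*\|_X^2\le\Big(1+\frac{2\kappa}{\alpha^3}(1-\theta)^{2J}\Big)\phi^* .\tag{9}$$
Taking $\theta=0$ and $\phi^*\le\phi(0)\le c_1\|a\|^2$ gives the unconditional upper bound. The lower bound follows from $\|M_sa\|\ge\|a\|$.

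Let $\mathcal E_k$ be the span of the first $k$ columns of $U$, with $\mathcal E_k=\{0\}$ for $k\le0$ and $\mathcal E_k=\mathbb R^n$ for $k\ge n$. By Lemma 5.2, the following both hold with the stated probability (they are trivial in the boundary cases):

- (i) $\|\Pi x\|\ge\alpha\|x\|$ for all $x\in\mathcal E_{r-\ell}$.
- (ii) Every $v$ in the span of $\Omega_s,\dots,\Omega_b$ projects onto $\mathcal E_{r+2\ell}$ with norm at least $\alpha\|v\|$.

*Under (i), the iteration converges quickly.* Split any $x$ as $x'+x''$, with $x'\in\mathcal E_{r-\ell}$ and $x''\perp\mathcal E_{r-\ell}$. Then $\alpha\|x'\|\le\|\Pi x\|+\|x''\|$ and $\mu x^TG^{-1}x\ge\alpha^3\|x''\|^2$. Hence
$$\|x\|^2\le3\alpha^{-2}\big(\|\Pi x\|^2+\|x''\|^2\big)\le3\alpha^{-5}x^TXx .$$
So $P\preceq4\alpha^{-5}X$. With $\theta=\alpha^5/4$, the factor in (9) is at most $1+\alpha$.

*Under (ii), the ridge term costs little.* Let $w$ attain the minimum defining $u^TS_ru$, and put $v=u-w$. Since $u\perp w$,
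$$\|w\|^2\le\|v\|^2\le\frac{v^TGv}{\alpha^2c_{r+2\ell}} .$$
Thus
$$\phi^*\le\phi(w)\le\Big(1+\alpha\frac{c_{r-\ell}}{c_{r+2\ell}}\Big)u^TS_ru\le(1+\alpha)\frac{c_{r-\ell}}{c_{r+2\ell}}\,u^TS_ru .$$
Insert this into (9), and average over the coordinate vectors $a$. $\square$

### 5.3 The Error Covariance

Computing $\tau_s$ exactly would take $\ell_s$ applications of $M_s$. We use a Gaussian trace estimator instead (Girard, 1989). Average $(M_s\zeta)^TG(M_s\zeta)/\ell_s$ over $J'=\lceil\varepsilon^{-4}\rceil+4$ independent standard Gaussian probes $\zeta$. Let $\hat\tau_s$ be this average, clipped to $[c_n,3\kappa\alpha^{-3}c_1]$.

If each block $s$ receives white noise of variance $1/\hat\tau_s$, the total error has covariance
$$K=\sum_sM_sM_s^T/\hat\tau_s .$$

**Proposition 5.4.** *There is an absolute constant $C_1$ such that:*

*(a) $\frac1n\sum_s\ell_s\,\mathbb E\ln\hat\tau_s\le\frac1n\ln|G|+O(\varepsilon^2)$;*

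*(b) $\mathbb EK=U\operatorname{diag}(x_j/c_j)U^T$, where $x_j>0$ and $\operatorname{avg}|x_j-1|\le C_1\varepsilon$.*

*Proof.* Given $\Omega$, the ratio $Y$ of the unclipped estimate to $\tau_s$ is a convex combination of $\chi^2_{J'}/J'$ variables. By convexity,
$$\mathbb E(Y-1)^2\le\frac2{J'},\qquad\mathbb EY^{-2}\le\frac{J'^2}{(J'-2)(J'-4)}\le9 .$$
By Cauchy–Schwarz, both $\mathbb E|Y-1|$ and $\mathbb E|Y^{-1}-1|$ are $O(\varepsilon^2)$. Clipping moves the estimate toward $\tau_s$, so
$$\mathbb E\ln(\hat\tau_s/\tau_s)\le O(\varepsilon^2),\qquad\mathbb E[\tau_s/\hat\tau_s]\le1+O(\varepsilon^2).\tag{10}$$

The $r_s$ are consecutive multiples of $\ell$, so $\sum_s\ln(c_{r_s-\ell}/c_{r_s+2\ell})$ telescopes to at most $3\ln\kappa$. Also, $\tau_s/\tau_s^0\le3\kappa^2/\alpha^3$ always holds. Lemmas 5.1 and 5.3 now give
$$\frac1n\sum_s\ell_s\mathbb E\ln\tau_s-\frac{\ln|G|}n\le\frac{4\ell\ln\kappa}n+2\alpha+\frac{6\ln(n\kappa)}n+4e^{-\ell^2/(32n)}\ln\frac{3\kappa^2}{\alpha^3}.$$
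By (3), the first three terms are $O(\varepsilon^2)$. With $z=\ln\kappa/\varepsilon$, the last term is $O(ze^{-z/128})=O(z^{-2})=O(\varepsilon^2)$. Together with (10), this proves (a).

For (b), let $T=U\operatorname{diag}(\pm1)U^T$ with any signs. It commutes with $G$. Replacing $\Omega$ by $T\Omega$ therefore replaces $M_s$ by $TM_s$ and leaves $\hat\tau_s$ unchanged. Since $T\Omega$ is again Haar distributed, $\mathbb EK=T(\mathbb EK)T$. So $\mathbb EK$ is diagonal in the basis $U$, which defines the $x_j$.

By (10),
$$\operatorname{avg}x_j=\tfrac1n\mathbb E\operatorname{tr}(GK)=\tfrac1n\sum_s\ell_s\mathbb E[\tau_s/\hat\tau_s]\le1+O(\varepsilon^2).$$
By (8), the matrix $\Omega^T[M_1,\dots,M_b]$ is unit triangular, so $|K|=\prod_s\hat\tau_s^{-\ell_s}$. Concavity of $\ln\det$ and part (a) give $\operatorname{avg}\ln x_j\ge-O(\varepsilon^2)$. Since $(\sqrt x-1)^2\le x-1-\ln x$, we obtain $\operatorname{avg}(\sqrt{x_j}-1)^2=O(\varepsilon^2)$. Applying Cauchy–Schwarz to $|x-1|=|\sqrt x-1|(\sqrt x+1)$ finishes the proof. $\square$

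## 6 The EigenWater Algorithm

We now combine Section 5, applied along the columns, with GPTQ applied across the rows of each block. Given a summary $(F,h_{ij})$ and a target $D$, put
$$\lambda=D/\sigma^2,\qquad c_{ij}=h_{ij}+\lambda,\qquad G_i=U_i\operatorname{diag}(c_{i1},\dots,c_{in})U_i^T .$$
Let $\kappa\ge3$ bound both $\max c_{ij}/\min c_{ij}$ and the condition number of $Q^TQ$. For orthogonal $Q$, one may take $\kappa=3+\sigma^2\|H\|/D$. Finally, set
$$p=\operatorname{avg}\frac{h_{ij}}{c_{ij}},\qquad t=\frac D{p+C_1\varepsilon},\qquad\rho=\frac t\lambda(1+2C_1\varepsilon),\qquad\beta_0^2=\frac{t\kappa}{\min c_{ij}} .$$

**Algorithm 1 (EigenWater).**

1. Draw one shared rotation $\Omega$. For each $G_i$, let $M_{is}$ be the maps (7), and compute the estimates $\hat\tau_{is}$. Set $\widetilde W=W$.
2. For $s=1,\dots,b$:
   - Factor $\Sigma_s=t\,Q\operatorname{diag}_i(1/\hat\tau_{is})Q^T$ as $L_s\operatorname{diag}_i(\bar\beta_{is}^2)L_s^T$.
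   - Round each $\bar\beta_{is}$ down to a value $\beta_{is}\in\{\beta_0e^{-\varepsilon k}:k=0,1,\dots\}$.
   - Run GPTQ (Section 2.3) on $\widetilde W\Omega_s$ with $L_s$ and the scales $\beta_{is}$. Call the output $V_s$.
   - Let $a_{is}^T$ be row $i$ of $Q^{-1}(V_s-\widetilde W\Omega_s)$.
   - Update $\widetilde W\leftarrow\widetilde W+\sum_iq_i(M_{is}a_{is})^T$.
3. Send the indices of the scales. Then send the lattice points, using the code of Lemma 2.2 with variance $\rho$.

The decoder outputs $V=[V_1,\dots,V_b]\,\Omega^T$. It needs neither $F$ nor the $h_{ij}$.

**Theorem 6.1.** *Let $W$ be fixed or random with $\mathbb E\|W\|_F^2\le N\sigma^2$. Let $H\succeq0$ and $D>0$, let $F$ be a product basis, and assume (3). Then Algorithm 1 satisfies $\mathbb E[V\mid W]=W$ and*
$$D_H\le D,\qquad R\le R_0(D)+\tfrac12\log\Psi(H_\lambda,F)+\delta_\Lambda+O(\varepsilon),$$
*which is the tradeoff (2). The rate includes the indices of the scales. Steps 1 and 2 take $(m+n)^3\operatorname{poly}(\ln\kappa/\varepsilon)$ arithmetic operations and $N/d$ nearest-point searches in $\Lambda$.*

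*Proof.* **Error covariance.** By (8), the update for block $s$ makes $\widetilde W\Omega_s$ equal to $V_s$ and leaves earlier blocks unchanged. So $\widetilde W=V$ at the end, and
$$\operatorname{vec}(V-W)=\sum_{s,i}(M_{is}a_{is})\otimes q_i .$$

Condition on $W$, $\Omega$ and the probes. By Lemma 2.2(a) and Section 2.3, the matrices with rows $a_{is}^T$ are centered and independent across $s$. The columns of each are uncorrelated and have covariance
$$\preceq Q^{-1}\Sigma_sQ^{-T}=t\operatorname{diag}_i(1/\hat\tau_{is}).$$
Hence $V$ is unbiased, and the conditional covariance of $\operatorname{vec}(V-W)$ is at most $t\sum_iK_i\otimes q_iq_i^T$, where $K_i=\sum_sM_{is}M_{is}^T/\hat\tau_{is}$. Take expectations and apply Proposition 5.4(b) to each $G_i$:
$$\mathbb E\big[\operatorname{vec}(V-W)\operatorname{vec}(V-W)^T\big]\preceq t\sum_{i,j}\frac{x_{ij}}{c_{ij}}f_{ij}f_{ij}^T,\qquad\operatorname{avg}|x_{ij}-1|\le C_1\varepsilon .\tag{11}$$

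**Distortion.** The trace of the right side of (11) against $H$ involves only the numbers $h_{ij}$. This is why the parts of $H$ missing from the summary do not matter. Since $0\le h_{ij}/c_{ij}\le1$,
$$D_H\le t\operatorname{avg}\frac{x_{ij}h_{ij}}{c_{ij}}\le t(p+C_1\varepsilon)=D .$$

**Rate.** The $f_{ij}$ are unit vectors, and $\operatorname{avg}(\lambda/c_{ij})=1-p$. Unbiasedness and (11) give
$$\frac1N\mathbb E\|V\|_F^2\le\frac D\lambda+\frac t\lambda\operatorname{avg}\frac{x_{ij}\lambda}{c_{ij}}\le\frac t\lambda(p+C_1\varepsilon)+\frac t\lambda(1-p+C_1\varepsilon)=\rho .$$
As $\Omega$ is orthogonal, Lemma 2.2(b) applies. We have $\beta_{is}\ge e^{-\varepsilon}\bar\beta_{is}$ and
$$\prod_i\bar\beta_{is}^2=|\Sigma_s|=t^m|Q^TQ|\prod_i\hat\tau_{is}^{-1}.$$
So the lattice points are sent at rate at most
$$\delta_\Lambda+\frac12\log\frac\rho t-\frac1{2m}\log|Q^TQ|+\frac1{2N}\sum_{i,s}\ell_s\,\mathbb E\log\hat\tau_{is}+O(\varepsilon).$$
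By Proposition 5.4(a) and the choice of $\rho$, this is at most
$$\delta_\Lambda+\frac12\log\frac{(\prod c_{ij})^{1/N}}{\lambda\,|Q^TQ|^{1/m}}+O(\varepsilon)=\delta_\Lambda+R_0(D)+\frac12\log\Psi(H_\lambda,F)+O(\varepsilon).$$

**Scales.** The eigenvalues of $QQ^T$ have mean 1, so they lie in $[1/\kappa,\kappa]$. Each $\bar\beta_{is}^2$ lies between the extreme eigenvalues of $\Sigma_s$, and hence in $[\alpha^3\beta_0^2/(3\kappa^4),\beta_0^2]$. One scale index therefore takes $O(\log(2\ln\kappa/\varepsilon))$ bits. There are $mb=O(m\ln\kappa/\varepsilon^2)$ of them. By (3), they add $O(\varepsilon)$ to the rate.

**Time.** Drawing $\Omega$ takes $O(n^3)$ operations. Each of the $mb$ maps $M_{is}$ is applied $J'+1$ times, at cost $O(Jn^2)$ each. The remaining work is $O((m+n)^3)$ per block. The numbers $b$, $J$ and $J'$ are all polynomial in $\ln\kappa/\varepsilon$. $\square$

**Remark.** Let $H\succ0$ and $D\to0$, and take for $F$ the eigenbasis of the FlipFlop Hessian. Then (2) becomes the bound (1), with $\Psi\le\Phi$ in place of $\Phi$ and $2^{2\delta_\Lambda+O(\varepsilon)}$ in place of $2\pi e/12$. If $\kappa$ is polynomial in $n$, condition (3) holds for any fixed $\varepsilon$ and $d$ once $n$ is a large enough multiple of $d$. The new constant can then be made arbitrarily close to 1.

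For Gaussian weights, giving up unbiasedness recovers most of the half bit lost in $R_0$.

**Corollary 6.2.** *Let $W$ have iid $\mathcal N(0,\sigma^2)$ entries, let $Q$ be orthogonal and $H\ne0$, and fix $\lambda>0$. Under (3), and within the same time bound, one can achieve*
$$D_H\le\sigma^2\operatorname{avg}\frac{h_{ij}}{1+h_{ij}/\lambda},\qquad R\le\operatorname{avg}\tfrac12\log(1+h_{ij}/\lambda)+\delta_\Lambda+O(\varepsilon).$$

*Proof.* Multiply the coefficient of $\operatorname{vec}(W)$ along $f_{ij}$ by $\eta_{ij}=h_{ij}/c_{ij}$. This causes distortion $\sigma^2\lambda\operatorname{avg}\eta_{ij}(1-\eta_{ij})$. The result has mean square $\sigma'^2=\sigma^2\operatorname{avg}\eta_{ij}^2$. Apply Theorem 6.1 to it with target $\lambda\sigma'^2$. By unbiasedness, the two distortions add. $\square$

When $F$ diagonalizes $H$, for instance when $H=A\otimes B$, the main terms form the random-coding curve of Harbuzova et al. (2026). By their Theorem 3, this curve is within $0.11$ bits of the Gaussian rate-distortion function at every rate.

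## 7 The Limit of Small Hessian Summaries

Finally, we show that the factor $\Psi$ is needed in the worst case, however much computation is allowed. Let $\mathsf S$ be everything that the encoder and decoder know apart from $W$ and the message, including their shared randomness. We measure its size by the mutual information $\mathcal I=I(H;\mathsf S)$, in nats.

**Theorem 7.1.** *Let $\psi>1$, and let $n\ge4$ be even. There is a random Fisher matrix $H$ that always satisfies $\Psi(H,F)\le\psi$ for every orthonormal product basis $F$, and that has the following property. If $W$ has iid $\mathcal N(0,\sigma^2)$ entries and is independent of $(H,\mathsf S)$, then every scheme of average rate $R$ satisfies*
$$\mathbb ED_H\ge\psi^{\,1-O(\mathcal I/(mn^2))}\,\sigma^2|H|^{1/N}2^{-2R}.$$
*If $\mathsf S$ is computed from $T$ independent calibration samples, then $\mathcal I\le\frac12Tn\ln\psi$.*

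*Proof.* Put $a=\sqrt{1-\psi^{-2}}$. Let $\Xi_i=O_i\operatorname{diag}(I_{n/2},-I_{n/2})O_i^T$, with $O_1,\dots,O_m$ independent and Haar distributed on $SO(n)$. Define
$$H=\sum_i(I+a\Xi_i)\otimes e_ie_i^T .$$
This is the Fisher matrix obtained by drawing $i$ uniformly and setting $g=\sqrt m\,e_i$ and $x\sim\mathcal N(0,I+a\Xi_i)$. We have $\operatorname{tr}H=N$ and $|H|^{1/N}=1/\psi$, so AM-GM gives $\Psi(H,F)\le\psi$.

Given $H$, the law of one sample has KL divergence $\frac n2\ln\psi$ from the law with $a=0$. This gives the stated bound on $\mathcal I$.

Given $\mathsf S$, the error $V-W$ is independent of $H$. The conditional distortion is therefore that of $\bar H=\mathbb E[H\mid\mathsf S]$. Theorem 2.1, applied conditionally, and Jensen's inequality give
$$\mathbb ED_H\ge\sigma^22^{-2R}\exp\big(\tfrac1N\mathbb E\ln|\bar H|\big).\tag{12}$$

The matrices $\bar\Xi_i=\mathbb E[\Xi_i\mid\mathsf S]$ have trace zero and eigenvalues in $[-1,1]$. For $|x|\le1$,
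$$ax-\ln(1+ax)\le x^2\sum_{k\ge2}\frac{a^k}k\le x^2\sum_{k\ge1}\frac{a^{2k}}k=2x^2\ln\psi .$$
Summing over the eigenvalues gives
$$\ln|\bar H|\ge-2\ln\psi\sum_i\|\bar\Xi_i\|_F^2 .\tag{13}$$

It remains to bound the sum in (13). A centered function $f$ on $SO(n)$ that is $L$-Lipschitz in the Frobenius norm satisfies $\ln\mathbb Ee^f=O(L^2/n)$ (Meckes, 2019, Chapter 5). For fixed symmetric $Y$, the function $O_i\mapsto\operatorname{tr}(Y\Xi_i)$ is centered and $2\|Y\|_F$-Lipschitz. So $\ln\mathbb Ee^{\operatorname{tr}(Y\Xi_i)}\le C_2\|Y\|_F^2/n$ for an absolute constant $C_2$.

Apply the Donsker–Varadhan inequality for each value of $\mathsf S$, with $Y_i=n\bar\Xi_i/(2C_2)$:
$$D_{\mathrm{KL}}(P_{H\mid\mathsf S}\,\|\,P_H)\ge\sum_i\Big(\operatorname{tr}(Y_i\bar\Xi_i)-\frac{C_2}n\|Y_i\|_F^2\Big)=\frac n{4C_2}\sum_i\|\bar\Xi_i\|_F^2 .$$
Thus $\mathbb E\sum_i\|\bar\Xi_i\|_F^2\le4C_2\mathcal I/n$. Substitute this into (13) and (12), and use $\psi|H|^{1/N}=1$. $\square$

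So, for fixed $\psi$, neither $o(mn^2)$ bits nor $o(mn)$ samples reduce the penalty below $\psi^{1-o(1)}$. On this family, $O(mn^2)$ numbers do suffice to remove it: choosing $Q=I$ and $U_i=O_i$ gives $\Psi=1$ in Theorem 6.1.

## A Limitations

This paper is theoretical, and we have not measured $\Phi/\Psi$ on trained networks. The polynomial in $\ln\kappa/\varepsilon$ has high degree. For small $\varepsilon$, condition (3) exceeds the width of current layers.

Unlike WaterKron, EigenWater needs shared randomness and a dense input rotation, and its guarantees are expectations over this randomness. Like WaterKron, it relies on entropy coding, whose running time we do not count.

Theorem 7.1 is a worst-case statement. It does not rule out better small summaries for particular Hessians.

## B Technical Details

**What the decoder knows.** Besides $\Lambda$ and the shared randomness, the decoder is given the four numbers $\varepsilon,\kappa,\rho,\beta_0$. These play the role of the step size and weight variance in (1). Everything else that it uses is charged to the rate in Theorem 6.1.

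**Precision of the summary.** The proof of Theorem 6.1 uses only the inequalities $f_{ij}^THf_{ij}\le h_{ij}$, until its last step identifies $\Psi$. Rounding each $c_{ij}$ up to a power of $e^\varepsilon$ therefore changes only the $O(\varepsilon)$ term, and changes $\kappa$ by a factor of at most $e$. For a fixed basis, the summary then has $O(N\log(2\ln\kappa/\varepsilon))$ bits apart from one overall scale. For fixed $\kappa$ and $\varepsilon$ this is $o(mn^2)$, so EigenWater belongs to the class of schemes that Theorem 7.1 constrains.
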